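# Guarantees for Spectral Clustering from a Sample of Constant Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering needs the bottom of the Laplacian spectrum of a graph. We study how many random edges of an unknown regular graph on $n$ vertices have to be seen in order to estimate it. Existing general guarantees require of the order of $n\ln n$ edges, or a number that grows as the eigengap shrinks. We show that $cn/2$ edges suffice for every constant $c>1$, and that they do not for $c<1$. On every regular graph of degree $D\ge \mathrm{polylog}(n)$, our polynomial-time algorithm estimates all small eigenvalues up to a factor $1\pm\varepsilon$ and an additive error of $\mathrm{polylog}(n)/D$. Given a constant *relative* eigengap, it also recovers the eigenvectors on essentially as many vertices as a giant component of the sample contains. The additive error is optimal up to the power of the logarithm. It disappears under a condition on effective resistances, and then the absolute size of the eigengap plays no role.

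## 1 Introduction

Many learning methods start from a graph of pairwise similarities, and spectral clustering (SC; von Luxburg, 2007) is the standard way of partitioning such a graph. Often only a few of its edges are available, because similarities are costly to measure or interactions are rarely observed. This has led to the study of SC from a random sample (e.g., Shamir & Tishby, 2011; Fetaya et al., 2015; He et al., 2025).

There are two general kinds of guarantee. Concentration bounds for a sample of average degree $c$ have an additive error of order $1/\sqrt c$ (Le et al., 2017), so they need $c$ to exceed the inverse square of the eigengap. Sparsification bounds have a multiplicative error, but need $c\gtrsim\ln n$ (Spielman & Srivastava, 2011). Neither applies when $c$ is constant and the eigengap tends to zero. Yet vanishing gaps are the rule for neighborhood graphs and for graphs with many competing sparse cuts. Kapralov et al. (2026) asked whether cluster structure of the latter kind can be recovered from a sample, and answered the question for hypercubes. To our knowledge, the following two questions have been open for general graphs: a) *Does a sample of constant degree determine the bottom of the spectrum?* and b) *If so, which constant is needed?* We answer both for regular graphs of at least polylogarithmic degree.

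Our contributions are the following:

- We give a version of SC for very sparse samples. One part of the sample imposes linear constraints on the embedding, and the other part supplies the objective.
- We prove that it works for every $c>1$. We make no assumption of low rank, symmetry or geometry, and the number of eigenvectors may grow with $n$. For the bottom of the spectrum, this lowers the number of sampled edges from $O(n\ln n)$ to $(1+\varepsilon)n/2$.
- We prove that the threshold $c=1$ is sharp, and that our additive error cannot be improved in general by more than a polylogarithmic factor.

**Notation** We write $[n]=\{1,\dots,n\}$ and $\ell=\ln n$. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or operator norm. For a matrix $U$ and $S\subseteq[n]$, the matrix $U_S$ consists of the rows indexed by $S$. For $c>1$, let $\zeta(c)$ be the positive solution of $1-\zeta=e^{-c\zeta}$, the survival probability of a Poisson$(c)$ Galton–Watson tree.

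## 2 Spectral Clustering from Sampled Edges

A *host of degree $D$* is a symmetric matrix $P\in[0,1/D]^{n\times n}$ whose rows sum to one. The main example is the adjacency matrix of a $D$-regular graph divided by $D$, but weights and loops are allowed. We call $uv$ a *host edge* if $P_{uv}>0$.

The Laplacian $L=I-P$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$. To find $k$ clusters, SC computes a matrix $U\in\mathbb R^{n\times k}$ of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$ and runs $k$-means on its rows.

We do not see $P$. Instead we are given a *sample of degree $c$*, which consists of $\lfloor cn/2\rfloor$ independent pairs, each equal to $(u,v)$ with probability $P_{uv}/n$. For a regular graph, these are uniformly random edges.

The Laplacian of the sample is a poor substitute for $L$. About $e^{-c}n$ vertices are isolated, so its kernel has linear dimension. Dangling paths produce further small eigenvalues that are unrelated to the host.

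## 3 Constraining the Embedding

Our algorithm has three parameters: a number $c_0\in(1,c)$, a threshold $\tau>0$ and an odd integer $s$. Put $t=s+2$, $\delta_0=(c-c_0)/(4t)$ and $\delta=1-e^{-\delta_0}$.

We cut the sample into batches $0,\dots,t$ of independent Poisson sizes. Batch $0$ has mean size $c_0n/2$, and the others have mean size $\delta_0n$. The sample is long enough except with probability $e^{-\Omega(n)}$, so the analysis may treat it as infinite.

Batch $0$ defines a simple undirected graph $G$, which contains each pair $\{u,v\}$ independently with probability $1-e^{-c_0P_{uv}}$. For $j\in[t]$, let $(A_j)_{ab}=1$ if $(a,b)$ is the first pair of batch $j$ that starts at $a$, and let $(A_j)_{ab}=0$ otherwise. The rows of these matrices are independent and $\mathbb EA_j=\delta P$. Hence
$$M=\delta^{-t}A_1\cdots A_t$$
is independent of $G$ and has expectation $P^t$.

Let $R$ be the smallest integer with $m:=c_0^R\ge\ell^{16}$. Let $\partial(u)$ be the set of vertices at distance exactly $R$ from $u$ in $G$. The vertices of $T=\{z:|\partial(z)|\ge\sqrt m\}$ are called *anchors*. For $u\in[n]$ and $z\in T$, define
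$$F_{uz}=\frac{\mathbb 1[z\in\partial(u)]}{m},\qquad w_u=\sum_{z\in T}F_{uz},\qquad Z_{uz}=\frac{F_{uz}}{w_u},$$
with $0/0=0$. We constrain the embedding to the subspace $\mathcal Y=\{Zx:x\in\mathbb R^T\}$. Thus the value at $u$ has to be the average of values placed at the anchors in $\partial(u)$. We equip $\mathcal Y$ with the norm $\|y\|_w^2=\sum_uw_uy_u^2$.

For $y\in\mathcal Y$ and a nonnegative matrix $A$, define the quadratic forms
$$\mathcal E_A(y)=\frac12\sum_{u,v}A_{uv}w_uw_v(y_u-y_v)^2,\qquad J(y)=\min_{x:\,Zx=y}\ \sum_{u,z}F_{uz}(x_z-y_u)^2 .$$
With $\kappa=m^{-1/4}$, our objective and its expectation given $G$ are
$$\widehat Q=\mathcal E_M+\kappa J,\qquad Q=\mathcal E_{P^t}+\kappa J .$$

> **Algorithm 1** SC from a sample of constant degree
>
> **Input:** a sample of degree $c$; $k\in\mathbb N$; parameters $c_0,\tau,s$
>
> **Output:** numbers $\widehat\lambda_i$, a set $S\subseteq[n]$ and an embedding $\widehat U_S$
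>
> - split the sample and form $G$, $M$, $w$ and $Z$
> - compute the eigenvalues $\widehat\lambda_1\le\widehat\lambda_2\le\dots$ and orthonormal eigenvectors $\widehat y_1,\widehat y_2,\dots$ of the form $\widehat Q/s$ on $(\mathcal Y,\|\cdot\|_w)$; put $\widehat\lambda_i=\infty$ for $i>\dim\mathcal Y$
> - let $S=\{u:w_u\ge\tau\}$ and $\widehat U=(\widehat y_1,\dots,\widehat y_k)$

The following lemma relates the objective to the host.

**Lemma 1 (Extension to the host).** *Suppose that all entries of $\rho=Pw$ lie in $[1-\theta,1+\theta]$ for some $\theta<1$. For $y\in\mathcal Y$ and $a\in[n]$, let $g_a$ and $\sigma_a^2$ be the mean and the variance of $y$ under the distribution $(P_{au}w_u/\rho_a)_u$. Then*
$$\begin{aligned}\mathcal E_{P^t}(y)&=(1\pm\theta)^2\big(g^T(I-P^s)g+\|\sigma\|^2\big),\\ \|y\|_w^2&=(1\pm\theta)\big(\|g\|^2+\|\sigma\|^2\big),\\ \|y-Pg\|_w^2&\le(1+\theta)\|\sigma\|^2 .\end{aligned}$$

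*Proof.* For every real $r$ we have
$$\sum_uP_{au}w_u(y_u-r)^2=\rho_a\big((g_a-r)^2+\sigma_a^2\big).\tag{1}$$
Writing $P^t=PP^sP$ and using (1) twice gives
$$\mathcal E_{P^t}(y)=\tfrac12\sum_{a,b}(P^s)_{ab}\,\rho_a\rho_b\big((g_a-g_b)^2+\sigma_a^2+\sigma_b^2\big),$$
which implies the first claim. The second is (1) with $r=0$, summed over $a$. The third follows from $(y_u-(Pg)_u)^2\le\sum_aP_{ua}(y_u-g_a)^2$ and (1) with $r=g_a$. ∎

On small eigenvalues, $I-P^s$ is close to $sL$. The signal therefore grows with $s$, whereas the noise caused by the constraints will turn out not to.

**Computational complexity** Apart from $n$ breadth-first searches, the algorithm performs a constant number of matrix products, pseudoinversions and eigendecompositions in dimension at most $n$. With the usual accounting for these operations, it takes time $O(n^3)$ and space $O(n^2)$.

## 4 Analysis on Arbitrary Hosts

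Our guarantee involves a number $\gamma\ge0$ such that
$$\big((Pf)_u-(Pf)_v\big)^2\le \ell^{-K}\,f^T(L+\gamma I)f\quad\text{for all host edges }uv\text{ and all }f\in\mathbb R^n.\tag{2}$$
Every host of degree $D$ satisfies (2) with $\gamma=2\ell^K/D$, because two rows of $P$ are at squared distance at most $2/D$. The algorithm needs to know neither $\gamma$ nor $D$.

**Theorem 1 (Recovery of the bottom of the spectrum for every $c>1$).** *There is an absolute constant $K$ with the following property. For all $c>1$ and $\varepsilon\in(0,1)$ there exist parameters $c_0,\tau,s$ and numbers $\lambda_*\in(0,\varepsilon)$ and $n_0$ for which the statement below holds.*

*Let $n\ge n_0$, let $P$ be a host of degree $D\ge\ell^K$, and let $\gamma\in[0,\lambda_*]$ satisfy (2). Then, with probability at least $1-1/n$, Algorithm 1 achieves the following for all $k$ simultaneously.*

- ***Coverage.*** *We have $\sum_{u\in S}P_{au}\ge\zeta(c)-\varepsilon$ for every $a\in[n]$. In particular, $|S|\ge(\zeta(c)-\varepsilon)n$.*
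- ***Eigenvalues.*** *If $\lambda_k\le\lambda_*$, then*
$$|\widehat\lambda_k-\lambda_k|\le\varepsilon(\lambda_k+\gamma).$$
*If $\lambda_k>\lambda_*$, then $\widehat\lambda_k\ge(1-\varepsilon)\lambda_*$.*
- ***Eigenvectors.*** *If $\lambda_k\le\lambda_*$ and $\lambda_{k+1}>(1+\varepsilon)(\lambda_k+\gamma)$, then some orthogonal $O\in\mathbb R^{k\times k}$ satisfies*
$$\|\widehat U_S-U_SO\|\le\varepsilon .$$

Some comments on the theorem:

1. *The additive term often vanishes.* Consider a connected simple $D$-regular graph and an edge $uv$ with incidence vector $b$. For $\gamma=0$, the best constant in (2) at this edge is
$$b^TPL^+Pb=b^T(L^+-I-P)b=D\,R_{\rm eff}(u,v)-2+2/D.$$
So (2) asks that edge resistances be close to $2/D$, a regime familiar from von Luxburg et al. (2014). The edge resistances sum to $n-1$ (Foster, 1949). Hence $\gamma=0$ is admissible for every edge-transitive regular graph with $D\ge2\ell^K$.

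2. *The gap may be as small as $n^{-2+o(1)}$.* Take a Cayley graph of an abelian group in which every edge lies in at least $\theta D$ triangles. For a generator $e$, Jensen's inequality bounds the left side of (2) by $\frac1D\sum_a(f_{a+e}-f_a)^2$. Averaging over the ways of writing $e$ as a sum of two generators bounds this by $8f^TLf/(\theta D)$. So $\gamma=0$ is admissible for a ring in which every vertex is joined to its $D$ nearest neighbors, for a polylogarithmic $D$. There $\lambda_2\asymp D^2/n^2$.

3. *Restricting to $S$ does not make the eigenvectors small.* By coverage and the triangle inequality, every unit vector $f$ in the range of $U$ has $\|f_S\|\ge\sqrt{\zeta(c)-\varepsilon}-\sqrt{2\lambda_*}$, if $\varepsilon<\zeta(c)$. Some restriction is necessary, since a constant fraction of the vertices never occurs in the sample.

Guarantees for clustering follow in the usual way. In the next statement, the conductance of $C\subseteq[n]$ is $\sum_{u\in C,v\notin C}P_{uv}/|C|$, and $k$ may grow with $n$.

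**Corollary 1 (Clustering).** *In the setting of Theorem 1, let $\varepsilon\le\zeta(c)/4$. Suppose that $[n]$ is partitioned into $k$ clusters of equal size and conductance at most $\phi\le\lambda_*/2$, and that $\phi+\gamma<\varepsilon^2\lambda_{k+1}$. Then, with probability at least $1-1/n$, a constant-factor approximation of $k$-means on the rows of $\widehat U_S$ misclassifies $O(\varepsilon^2n/\zeta(c))$ vertices of $S$. The implied constant depends only on the approximation factor.*

The threshold for $c$ cannot be lowered, and the additive term cannot be dropped.

**Theorem 2 (Lower bounds).**

*(a) Let $c<1$ and let $n$ be even. No test distinguishes hosts with $\lambda_2=0$ from hosts with $\lambda_2=1$ with worst-case error probability tending to zero. This holds even for hosts of degree $n/2$ that satisfy (2) with $\gamma=0$.*

*(b) Let $c\ge1$, let $D\in[\ell,\sqrt n]$ divide $n$, and let $n$ be large. Among hosts of degree $D$, no test distinguishes $\lambda_2=0$ from $\lambda_2=\ell/(6cD)$ with worst-case error probability below $1/3$.*

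All proofs are in the appendix. The proof of Theorem 1 has to reconcile two demands on $\mathcal Y$. First, it must contain a good copy of every low eigenvector. An average over a sphere of radius $R$ might be expected to cost $R$ times the eigenvalue in squared error. We show that it costs only a constant times the eigenvalue, which is negligible when $s$ is large. Second, $\mathcal Y$ together with the penalty $J$ must be so rigid that no single pair $(u,v)$ matters much. Then $O(n)$ pairs estimate $Q$ multiplicatively on all of $\mathcal Y$. Given both facts, we compare resolvents at the scale of the eigenvalue of interest.

## 5 Related Work

**Sampling and sparsification** Shamir & Tishby (2011) and Fetaya et al. (2015) study clustering under a budget of similarity queries. Oliveira (2009) and Le et al. (2017) prove additive concentration for graphs with independent edges. The closest multiplicative guarantees come from Spielman & Srivastava (2011) and, for uniform sampling from well-clustered graphs, from He et al. (2025). They use at least of the order of $n\ln n$ edges, and in return they cover all vertices. The linear-size sparsifiers of Batson et al. (2012) are computed from the full graph.

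**Sparse models** In the stochastic block model, recovery at constant degree is possible above the Kesten–Stigum threshold (Massoulié, 2014; Bordenave et al., 2018). Stephan & Massoulié (2022) and Abbe et al. (2023) extend this to low-rank models and graphons. These results concern dense or nearly dense hosts. For such hosts they also reach eigenvalues that are not small. Armstrong & Venkatraman (2023) prove spectral convergence for geometric graphs on Poisson point clouds down to the percolation threshold. Kapralov et al. (2026) recover the coordinate cuts of a hypercube from a sample of degree $O(\ln\ln n)$ in exponential time, and Buhai et al. (2026) give a polynomial-time algorithm. The degree of the hypercube itself is too small for Theorem 1.

**Techniques** Statistics of large neighborhoods appear in Massoulié (2014) and Abbe et al. (2020). Abbe & Sandon (2015) compare spheres by means of held-out edges. Our variance computation on trees goes back to Kesten & Stigum (1966a). Minimizing a Laplacian form over a subspace is the way linear constraints are handled in constrained SC (Yu & Shi, 2004; Kleindessner et al., 2019). Comparing two Dirichlet forms through maps in both directions is standard in spectral convergence (Burago et al., 2014). Corollary 1 adapts the $k$-means argument of Lei & Rinaldo (2015). Theorem 2(a) is the second moment argument of Mossel et al. (2015), carried out in our sampling model.

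## 6 Discussion

We have shown that the bottom of the spectrum of a regular graph can be estimated as soon as the average degree of the sample exceeds one. Our guarantees are asymptotic: the proof gives a large exponent $K$, and $n_0$ grows quickly as $\varepsilon\to0$. It would be interesting to reach the additive error $\ln n/D$ of Theorem 2 exactly. Irregular hosts pose a different difficulty, since a sample of constant degree does not reveal the degrees of individual vertices.

# Appendix

## A Proof of Theorem 1

Part 1 studies local statistics of $G$. Part 2 shows that $\mathcal Y$ contains good copies of the low eigenvectors. Part 3 compares $\widehat Q$ with $Q$, and Part 4 deduces the theorem.

**Parameters and conventions** Let $n_j$ be the size of generation $j$ of a Poisson$(c_0)$ Galton–Watson tree. The limit $W=\lim_j n_j/c_0^j$ is positive with probability $\zeta(c_0)$ (Kesten & Stigum, 1966b). Choose $c_0\in(1,c)$ and $\tau>0$ such that $\Pr[W>2\tau]\ge\zeta(c)-\varepsilon/2$. Then let $s$ be a sufficiently large odd integer and put $\lambda_*=s^{-2}$. In particular, we require
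$$(1-1/s)^{-2}\le c_0^{1/8}.\tag{3}$$

Put $\eta=\ell^{-K}$, so that all entries of $P$ are at most $\eta$. The letter $C$ denotes constants that depend only on $c_0$, and *not on $s$*. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all parameters, but are uniform in $P$ and $\gamma$. We write $\widetilde O(a)$ for $O(a\ell^{K'})$, where $K'$ is an absolute constant that does not depend on $K$. Thus $R$ and $m$ are $\widetilde O(1)$. We take $K$ so large that each of the finitely many terms $\widetilde O(\sqrt\eta)$ and $\widetilde O(\eta)$ below is $o(\ell^{-3})$.

To measure quadratic forms *relative to* a positive semidefinite form means to represent them as matrices in a basis that is orthonormal for this form. We first factor out its kernel, on which all forms in question will vanish.

We use two inequalities for symmetric matrices of dimension at most $n$.

- *Matrix Bernstein* (Tropp, 2012). Let $X$ be a sum of independent positive semidefinite matrices of norm at most $\beta$. Then
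$$\Pr\big[\|X-\mathbb EX\|\ge r\big]\le2n\exp\Big(-\frac{r^2}{2\beta(\|\mathbb EX\|+r)}\Big).\tag{4}$$
- *Matrix Efron–Stein* (Paulin et al., 2016, Theorem 4.2). Let $X$ be a bounded function of independent variables, and let $X^{(e)}$ be its value after variable $e$ is resampled. Put $\mathcal V=\frac12\sum_e\mathbb E'(X-X^{(e)})^2$, where $\mathbb E'$ averages over the resampling. Then, for every integer $p\ge1$,
$$\mathbb E\operatorname{Tr}(X-\mathbb EX)^{2p}\le(4p)^p\,\mathbb E\operatorname{Tr}\mathcal V^p.\tag{5}$$

### Part 1: Local statistics of $G$

Let $B(u)$ be the ball of radius $2R$ around $u$ in $G$. The induced subgraph $G[B(u)]$ determines row $u$ of $F$.

Take a Poisson$(c_0)$ Galton–Watson tree, whose vertices we call particles. Place the root at $u$, and place each child by an independent step of $P$ from the position of its parent. Let $\mathcal T$ consist of generations $0,\dots,2R+1$. A *collision* occurs if two particles of $\mathcal T$ have the same position. Given the shape of the tree, this has probability at most $\eta|\mathcal T|^2$.

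A particle at $a$ has a Poisson$(c_0P_{ab})$ number of children at $b$, independently over $b$. Go through the particles in breadth-first order and delete, together with its descendants, each particle whose position is already occupied by a retained one. This generates the breadth-first search of $G$ from $u$ (Norros & Reittu, 2006). In this coupling:

- every vertex at distance $j$ from $u$ is the position of a particle of generation $j$;
- if there is no collision, then $G[B(u)]$ is the tree up to generation $2R$.

The function $\theta\mapsto\ln\mathbb Ee^{\theta n_j}$ is the $j$-th iterate of $\theta\mapsto c_0(e^\theta-1)$, which is at most $c_0\theta(1+\theta)$ on $[0,1]$. By induction over the iterates, $\mathbb E\exp(\alpha n_j/c_0^j)\le e^{2\alpha}$ for a small $\alpha=\alpha(c_0)>0$. Therefore
$$(\mathbb En_j^q)^{1/q}\le Cq\,c_0^j\quad(q\ge1),\qquad\max_uw_u=O(\ell)\ \text{ with probability at least }1-n^{-3}.\tag{6}$$

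**Lemma 2 (Concentration of local sums).** *Let $Y_u$ and $Y_e$, indexed by vertices and host edges, be deterministic positive semidefinite matrices of dimension at most $n$ and norm $\widetilde O(\eta)$. Assume that $\|\sum_uY_u+\sum_eP_eY_e\|=\widetilde O(1)$. Let $X_u$ be a function of $G[B(u)]$ such that, for every possible $G$,*
$$0\preceq X_u\preceq|B(u)|\Big(Y_u+\sum_{e\in G[B(u)]}Y_e\Big).$$
*Then $X=\sum_uX_u$ satisfies $\|X-\mathbb EX\|=\widetilde O(\sqrt\eta)$ with probability at least $1-n^{-4}$.*

*Proof.* Let $b$ be the largest size of a ball of radius $4R$ in $G$. For a host edge $e$, let $N_e$ be the set of vertices within $G$-distance $4R$ of an end of $e$. Then $|N_e|\le2b$.

Adding or deleting $e$ can change $X_u$ only if $u$ is within distance $2R$ of an end of $e$. For such $u$, the ball $B(u)$ lies in $N_e$ both before and after the change. The sums $A$ and $A'$ of these $X_u$, before and after the change, are therefore both dominated by
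$$\Delta_e=4b^2\Big(Y_e+\sum_{u\in N_e}\Big(Y_u+\sum_{e'\in G:\,u\in e'}Y_{e'}\Big)\Big).$$
We have $\|\Delta_e\|\le b^4\widetilde O(\eta)$ and $(A-A')^2\preceq2A^2+2A'^2\preceq4\|\Delta_e\|\Delta_e$.

Resampling $e$ changes $G$ with probability $\pi_e\le\mathbb 1[e\in G]+c_0P_e$. The $\pi_e$ at any one vertex sum to at most $b+c_0$. Hence $\sum_{e:\,u\in N_e}\pi_e\le b(b+c_0)$ for every $u$, and
$$\|\mathcal V\|\le b^8\,\widetilde O(\eta)\,\Big\|\sum_uY_u+\sum_eP_eY_e+\sum_{e\in G}Y_e\Big\|.$$
Let $p=\lceil\ell\rceil$. By (6), the $L^{16p}$ norm of $b$ is $\widetilde O(1)$. By (4), so is the $L^{2p}$ norm of the last factor. The Cauchy–Schwarz inequality gives $(\mathbb E\|\mathcal V\|^p)^{1/p}=\widetilde O(\eta)$. The claim follows from (5), the bound $n^{1/p}\le e$ and Markov's inequality. ∎

**Lemma 3 (Weights and coverage).** *With probability $1-O(n^{-3})$, every $a\in[n]$ satisfies $\rho_a=1+o(1)$ and $\sum_{u\in S}P_{au}\ge\zeta(c)-\varepsilon$.*

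*Proof.* Let $w^{\mathcal T}\le n_R/m$ be the weight of the root, computed in the tree. The Poisson Galton–Watson tree satisfies the mass transport principle (Aldous & Lyons, 2007). So the expected number of non-anchors at distance $R$ from the root equals $\mathbb E[n_R\mathbb 1[n_R<\sqrt m]]\le\sqrt m$. Hence $\mathbb E|w^{\mathcal T}-n_R/m|\le m^{-1/2}$.

Collisions change the mean of the weight, and the probability of any event concerning it, by at most $\eta\,\mathbb E|\mathcal T|^3=\widetilde O(\eta)$. Thus, uniformly in $u$,
$$\mathbb Ew_u=1+o(1),\qquad\Pr[u\in S]\ge\zeta(c)-\varepsilon/2-o(1).$$
For each $a$, apply Lemma 2 to the scalars $X_u=P_{au}w_u$ and to the scalars $X_u=P_{au}\mathbb 1[u\in S]$, with $Y_u=P_{au}$ and $Y_e=0$. A union bound over $a$ completes the proof. ∎

From now on we use Lemma 1 with $\theta=o(1)$. The vectors $g$ and $\sigma$ always belong to the current $y$.

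### Part 2: Copies of the low eigenvectors

Let $\mathcal U$ be the span of the eigenvectors of $L$ with eigenvalue at most $1/s$. The matrix $P$ is invertible on $\mathcal U$. By (3), on this space we have $\|P^{-j}\|^2\le c_0^{j/8}$.

**Lemma 4.** *With probability at least $1-O(n^{-3})$, for every $f\in\mathcal U$ there is a $y\in\mathcal Y$ with*
$$\|g-f\|^2+\|\sigma\|^2+\kappa J(y)\le C\,f^T(L+\gamma I)f.$$

*Proof.* Put $x=P^{-R}f$ and $y=Zx_T$. Consider the following quadratic forms in $f$:
$$X_u=w_u\sum_aP_{ua}(y_u-f_a)^2+\kappa\sum_zF_{uz}(x_z-y_u)^2,$$
$$\overline X_u=\frac1m\sum_{z\in\partial(u)}\sum_aP_{ua}(x_z-f_a)^2 .$$
The bias–variance decomposition and $\kappa\le1$ give $X_u\le\overline X_u$. By (1) and Lemma 3, the left side of the claim is at most $2\sum_uX_u$. It therefore suffices to show that $\|\sum_uX_u\|\le C$ relative to $f^T(L+\gamma I)f$.

*Step 1: Concentration.* Define
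$$Y_{ab}=2R(x_a-x_b)^2,\qquad Y_u=2\sum_aP_{ua}(x_u-f_a)^2.$$
The Cauchy–Schwarz inequality along a shortest path from $u$ to $z$ shows that $\overline X_u$, and hence $X_u$, is dominated as Lemma 2 requires.

Applying (2) to $P^{-R-1}f$ gives $(x_a-x_b)^2\le\eta\,c_0^{(R+1)/8}f^T(L+\gamma I)f$ on every host edge. If $P_{ua}>0$, then $f_a=(P^Rx)_a$ is an average of values of $x$ within $R+1$ host steps of $u$. So all $Y_{ab}$ and $Y_u$ have norm $\widetilde O(\eta)$. Moreover, $\sum_eP_eY_e=2R\,x^TLx$, and Jensen's inequality gives
$$\sum_uY_u\le4x^T(I-P^{R+1})x\le4(R+1)\,x^TLx.$$
Since $x^TLx\le m^{1/8}f^TLf$, both sums have norm $\widetilde O(1)$. Thus Lemma 2 applies, and it remains to bound $\sum_u\mathbb EX_u$.

*Step 2: Passing to the tree.* Define $X_u^{\mathcal T}$ and $\overline X_u^{\mathcal T}$ by the same formulas on the tree, evaluating $x$ at the positions of the particles. The coupling gives
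$$X_u\le X_u^{\mathcal T}+\mathbb 1[\text{collision}]\,\overline X_u^{\mathcal T},\qquad \overline X_u^{\mathcal T}\le|\mathcal T|\Big(Y_u+\sum_{e\in\mathcal T}Y_{\mathrm{pos}(e)}\Big).$$
Summing over $u$ amounts to placing the root uniformly at random and multiplying by $n$. Given the shape, the positions then form a stationary reversible Markov chain indexed by the tree. They can therefore be generated outward from any tree edge $e$.

Condition on the positions of the two ends of $e$. If they coincide, then $Y_{\mathrm{pos}(e)}=0$. Otherwise a collision has conditional probability at most $\eta|\mathcal T|^2$. The total contribution of collisions is thus at most
$$\eta\,\mathbb E|\mathcal T|^4\Big(\sum_uY_u+2\sum_eP_eY_e\Big),$$
which has norm $\widetilde O(\eta)$.

*Step 3: The penalty.* We have
$$\sum_u\mathbb E\overline X_u^{\mathcal T}=\sum_{a,z}(P^{R+1})_{az}(x_z-f_a)^2=f^T(P^{-2R}-I+2L)f\le(2Rm^{1/8}+2)f^TLf.$$
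As $\kappa=m^{-1/4}$, the second term of $X_u^{\mathcal T}$ contributes $o(1)\,f^TLf$ in total.

*Step 4: The main term.* Write $w$ and $y$ for the weight and the value of the root in the tree. Since $\mathbb Ew\le1$, the first term of $X_u^{\mathcal T}$ contributes at most
$$2\sum_u\mathbb E\big[w(y-f_u)^2\big]+4f^TLf.$$
Fix a shape with $w>0$. For a particle $v$ of generation $j\le R$, let $\theta_v$ be the fraction of the anchors of generation $R$ that descend from $v$. This depends only on the shape. Let $\varphi_v$ be the value of $P^{-j}f$ at the position of $v$, and let $v^-$ be the parent of $v$. Telescoping gives
$$y-f_u=\sum_{j=1}^R\sum_{|v|=j}\theta_v(\varphi_v-\varphi_{v^-}).$$
In breadth-first order, the increments are martingale differences, so they are orthogonal. For $|v|=j$,
$$\sum_u\mathbb E(\varphi_v-\varphi_{v^-})^2=\|P^{-j}f\|^2-\|P^{-j+1}f\|^2\le2c_0^{j/8}f^TLf .$$

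We now average over shapes. Let $d_v$ be the number of descendants of $v$ in generation $R$. We have $w\theta_v\le d_v/m$. Also, $\sum_{|v|=j}\theta_v^2$ is at most $1$ and hence at most its own square root. By (6),
$$\mathbb E\Big[w\sum_{|v|=j}\theta_v^2\Big]\le\Big(\mathbb E\sum_{|v|=j}\frac{d_v^2}{m^2}\Big)^{1/2}\le\Big(\frac{c_0^j\cdot Cc_0^{2(R-j)}}{c_0^{2R}}\Big)^{1/2}\le Cc_0^{-j/2}.$$
Consequently,
$$\sum_u\mathbb E[w(y-f_u)^2]\le C\sum_{j\ge1}c_0^{-3j/8}f^TLf\le Cf^TLf.\qquad∎$$

### Part 3: Deviation of $\widehat Q$ from $Q$

Put $Q_\gamma(y)=Q(y)+\gamma\|y\|_w^2$.

**Lemma 5.** *With probability $1-O(n^{-3})$, we have $|\widehat Q(y)-Q(y)|\le o(1)\,Q_\gamma(y)$ for all $y\in\mathcal Y$.*

*Proof.* Fix a graph $G$ for which Lemma 3 and the bound $\max_uw_u=O(\ell)$ hold.

*Step 1: No pair matters much.* We claim that
$$w_uw_v(y_u-y_v)^2\le O(\ell^{-3})\,Q_\gamma(y)\qquad\text{whenever }(P^t)_{uv}>0.\tag{7}$$
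Let $h=Pg$. As $s$ is odd, $L\preceq2(I-P^s)$. Lemma 1 and (2) then give
$$\|y-h\|_w^2\le2Q(y),\qquad(h_a-h_b)^2\le3\eta\,Q_\gamma(y)\ \text{ on every host edge }ab.\tag{8}$$
For $z\in T$, put $w'_z=\sum_uF_{uz}=|\partial(z)|/m\ge m^{-1/2}$. Let $\bar h_z$ be the average of $h$ over $\partial(z)$. Let $x$ attain the minimum in $J(y)$, and put $r=x-\bar h$. By Jensen's inequality,
$$\sum_zw'_zr_z^2\le\sum_{u,z}F_{uz}(x_z-h_u)^2\le2J(y)+2\|y-h\|_w^2\le6m^{1/4}Q(y).$$
For every $u$ it follows that
$$w_u(Zr)_u^2\le\sum_zF_{uz}r_z^2\le m^{-1/2}\sum_zw'_zr_z^2\le6\ell^{-4}Q(y).$$

We may assume that $w_u,w_v>0$. We have $y=Z\bar h+Zr$, and $(Z\bar h)_u$ is an average of values of $h$ within $2R$ host steps of $u$. The same is true for $v$, and $u$ and $v$ are at most $t$ host steps apart. By (8),
$$w_uw_v(y_u-y_v)^2\le9w_uw_v(4R+t)^2\eta\,Q_\gamma(y)+18(w_u+w_v)\ell^{-4}Q(y).$$
This proves (7).

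*Step 2: Few paths end at any vertex.* Fix $j\le t$ and $b\in[n]$. Put $I_j=\{b\}$, and let $I_{i-1}$ be the set of vertices whose row in $A_i$ points into $I_i$. Every row contains at most one $1$, so column $b$ of $A_1\cdots A_j$ sums to $|I_0|$.

Given $I_i$, the size $|I_{i-1}|$ is a sum of independent indicators with mean $\delta|I_i|$. By the Chernoff bound, it is at most $2|I_i|+O(\ell)$ with probability at least $1-n^{-5}$. So, with probability $1-O(n^{-4})$, all column sums of all these products are $O(\ell)$.

*Step 3: One batch at a time.* Let $M_j=\delta^{-j}A_1\cdots A_jP^{t-j}$, so that $M_0=P^t$ and $M_t=M$. We measure forms relative to $Q_\gamma$. Then $\|\mathcal E_{M_0}\|\le1$.

Condition on $A_1,\dots,A_{j-1}$, and suppose that their product has column sums $O(\ell)$. The form $\mathcal E_{M_j}$ is a sum of independent positive semidefinite forms, one for each row of $A_j$, and its mean is $\mathcal E_{M_{j-1}}$. The summand for row $a$ is a nonnegative combination of the forms in (7). Its coefficients add up to at most $\delta^{-j}$ times the sum of column $a$ of $A_1\cdots A_{j-1}$. Its norm is therefore $O(\ell^{-2})$.

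If $\|\mathcal E_{M_{j-1}}\|\le2$, then (4) yields $\|\mathcal E_{M_j}-\mathcal E_{M_{j-1}}\|=O(\ell^{-1/2})$ with probability at least $1-n^{-3}$. Since $t$ is constant, induction on $j$ finishes the proof. ∎

### Part 4: Eigenvalues and eigenvectors

Assume that the conclusions of Lemmas 3–5 hold. For large $n$ this has probability at least $1-1/n$, and coverage is part of Lemma 3. The rest of the proof is deterministic.

Let $\psi(\lambda)=(1-(1-\lambda)^s)/s$. This function is increasing on $[0,2]$, and
$$\lambda(1-s\lambda/2)\le\psi(\lambda)\le\lambda\qquad(0\le\lambda\le1).\tag{9}$$
Fix a scale $\Lambda>0$ with $\gamma\le\Lambda\le2s^{-2}$. Let $H=(I+\psi(L)/\Lambda)^{-1}$, with eigenvalues $h_i=(1+\psi(\lambda_i)/\Lambda)^{-1}$. Let $\widehat H$ be the operator on $\mathcal Y$ with eigenvectors $\widehat y_i$ and eigenvalues $\widehat h_i=(1+\widehat\lambda_i/\Lambda)^{-1}$. Finally, let $\Gamma:\mathcal Y\to\mathbb R^n$ be the linear map $y\mapsto g$, and put $\Xi=\Gamma\widehat H^{1/2}$. Adjoints and operator norms refer to $\|\cdot\|_w$ on $\mathcal Y$.

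**Lemma 6 (Comparison of resolvents).** *For all such $\Lambda$, we have $\|\Xi^*\Xi-\widehat H\|\le C/s$ and $\|\Xi\Xi^*-H\|\le C/s$.*

*Proof.* Let $N(y)=\langle y,\widehat H^{-1}y\rangle_w=\|y\|_w^2+\widehat Q(y)/(s\Lambda)$. Lemmas 1 and 5 and the inequality $\gamma\le\Lambda$ give, uniformly in $y$ and $\Lambda$,
$$N(y)=(1+o(1))\big(g^TH^{-1}g+N'(y)\big),\qquad N'(y)=\|\sigma\|^2+\frac{\|\sigma\|^2+\kappa J(y)}{s\Lambda}.\tag{10}$$
In particular,
$$\|\sigma\|^2\le2s\Lambda N(y)\le4N(y)/s.\tag{11}$$
The norm of $\Xi^*\Xi-\widehat H$ is the supremum of $\big|\|g\|^2-\|y\|_w^2\big|$ over all $y$ with $N(y)=1$. By Lemma 1 and (11), it is at most $4/s+o(1)$.

For the second claim, let $\xi\in\mathbb R^n$ be a unit vector. We have
$$\xi^T\Xi\Xi^*\xi=\max_{y\in\mathcal Y}\big(2\xi^Tg-N(y)\big).\tag{12}$$
By (10), this is at most $(1+o(1))\,\xi^TH\xi$.

For the lower bound, let $\Pi$ be the orthogonal projection onto $\mathcal U$, and put $f=\Pi H\xi$. By (9),
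$$f^T(L+\gamma I)f\le2\Lambda f^TH^{-1}f\le2\Lambda.$$
Take $y$ from Lemma 4 and put $e=g-f$. Then $\|e\|^2+\|\sigma\|^2+\kappa J(y)\le C\Lambda$. Since $\|H^{-1}\|\le3/(s\Lambda)$, we obtain $\|e\|\le C/s$ and $e^TH^{-1}e+N'(y)\le C/s$. Inserting this $y$ into (12) gives
$$\xi^T\Xi\Xi^*\xi\ge\xi^T\Pi H\xi+2(\xi-\Pi\xi)^Te-e^TH^{-1}e-N'(y)-o(1)\ge\xi^T\Pi H\xi-C/s.$$
It remains to note that $\|(I-\Pi)H\|\le\Lambda/\psi(1/s)\le4/s$. ∎

The operators $\Xi^*\Xi$ and $\Xi\Xi^*$ have the same nonzero eigenvalues. By Weyl's inequality,
$$|\widehat h_k-h_k|\le C/s\qquad\text{for all }k\in[n].\tag{13}$$

*Eigenvalues.* Let $\lambda_k\le\lambda_*$ and take $\Lambda=\lambda_k+\gamma$. If this is zero, take $\Lambda>0$ and let it tend to zero at the end. As $h_k\ge1/2$, inequality (13) gives $|\widehat\lambda_k-\psi(\lambda_k)|\le C\Lambda/s$. Together with (9), this yields $|\widehat\lambda_k-\lambda_k|\le C\Lambda/s$.

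If $\lambda_k>\lambda_*$, take $\Lambda=2\lambda_*$. Then $\widehat h_k\le(1+\psi(\lambda_*)/\Lambda)^{-1}+C/s$, and so $\widehat\lambda_k\ge(1-C/s)\lambda_*$. Both claims follow once $s\ge C/\varepsilon$.

*Eigenvectors.* Choose $\Lambda\in(0,2\lambda_*]$ with $\lambda_k+\gamma\le\Lambda\le\lambda_{k+1}/(1+\varepsilon)$. By (9) and (13),
$$\widehat h_k\ge\frac12-\frac Cs,\qquad h_{k+1}\le\frac1{2+\varepsilon}+\frac Cs.$$
For large $s$ we thus have $\widehat h_k\ge1/3$ and $\widehat h_k-h_{k+1}\ge\varepsilon/7$. In particular, $\dim\mathcal Y\ge k$.

We now follow Davis & Kahan (1970). Regard $\widehat U$ as an isometry from $\mathbb R^k$ into $\mathcal Y$. Put $\Delta=\operatorname{diag}(\widehat h_1,\dots,\widehat h_k)$ and $E=(I-UU^T)\Xi\widehat U$. Lemma 6 implies $\|H\Xi-\Xi\widehat H\|\le C/s$, and hence
$$(\widehat h_k-h_{k+1})\|E\|\le\|E\Delta\|-\|HE\|\le C/s.$$
Since $\Xi\widehat U=\Gamma\widehat U\Delta^{1/2}$, we obtain $\|(I-UU^T)\Gamma\widehat U\|\le C/(s\varepsilon)$. Lemma 6 also gives $\|(\Gamma\widehat U)^T\Gamma\widehat U-I\|\le C/s$. The orthogonal factor $O$ in the polar decomposition of $U^T\Gamma\widehat U$ therefore satisfies
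$$\|\Gamma\widehat U-UO\|\le C/(s\varepsilon).$$

Finally, let $\alpha\in\mathbb R^k$ be a unit vector, and put $y=\widehat U\alpha$ and $f=UO\alpha$. Then $N(y)\le3$. Using $w_u\ge\tau$ on $S$, Lemma 1 and (11), we get
$$\|(y-f)_S\|\le\tau^{-1/2}\|y-Pg\|_w+\|P(g-f)\|+\|Lf\|\le\frac{C}{\sqrt{\tau s}}+\frac{C}{s\varepsilon}+\frac1{s^2}.$$
Neither $C$ nor $\tau$ depends on $s$, so this is at most $\varepsilon$ for large $s$. This proves Theorem 1. ∎

## B Proof of Corollary 1

Let the columns of $\Theta\in\mathbb R^{n\times k}$ be the normalized indicator vectors of the clusters. Every unit vector $f$ in their span has $f^TLf\le2\phi$. Hence $\lambda_k\le2\phi$, the gap condition of Theorem 1 holds, and $\|(I-UU^T)\Theta\|^2\le2\varepsilon^2$. It follows that $\|\widehat U_S-\Theta_SO\|\le3\varepsilon$ for some orthogonal $O$. The squared Frobenius distance is then at most $9\varepsilon^2k$.

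Replace each row of $\widehat U_S$ by its $k$-means center. Since $\Theta_SO$ has at most $k$ distinct rows, the resulting matrix is at squared Frobenius distance $O(\varepsilon^2k)$ from $\Theta_SO$. The distinct rows of $\Theta O$ are $\sqrt{2k/n}$ apart. Call $u\in S$ *good* if its center is at less than half this distance from row $u$ of $\Theta O$. The number $b$ of the other vertices of $S$ is $O(\varepsilon^2n)$.

Good vertices of different clusters have different centers, and there are only $k$ centers. So the number of clusters whose good vertices use several centers is at most the number of clusters without a good vertex. By coverage, each cluster contains at least $(\zeta(c)-\varepsilon-\phi)n/k\ge\zeta(c)n/(2k)$ vertices of $S$. The latter number is therefore at most $2kb/(\zeta(c)n)$. Altogether, at most $b+2b/\zeta(c)$ vertices are misclassified. ∎

## C Proof of Theorem 2

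We test a host $P_0$ with positive entries against a uniformly random member of a family $(P_i)$. With $N=\lfloor cn/2\rfloor$ pairs, the second moment of the likelihood ratio under $P_0$ is
$$\mathbb E_{i,j}(1+\chi_{ij})^N\le\mathbb E_{i,j}\,e^{N\chi_{ij}},\qquad\chi_{ij}=\frac1n\sum_{u,v}\frac{(P_i-P_0)_{uv}(P_j-P_0)_{uv}}{(P_0)_{uv}}.$$
If it is bounded, the two error probabilities of a test cannot both tend to zero. If it tends to $1$, the total variation distance tends to zero.

**(a)** Let $P_0=\mathbf 1\mathbf 1^T/n$, and let $P_x=(\mathbf 1\mathbf 1^T+xx^T)/n$ for balanced $x\in\{\pm1\}^n$. Then $\lambda_2=1$ for $P_0$ and $\lambda_2=0$ for $P_x$. In all these hosts, adjacent vertices have identical rows, so (2) holds with $\gamma=0$.

Here $\chi_{xx'}=(x^Tx'/n)^2$. The inequality of Serfling (1974) for sampling without replacement gives
$$\Pr\big[|x^Tx'|/n\ge r\big]\le2\exp\big(-nr^2/(2+4/n)\big).$$
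Since $N\le cn/2$ and $c<1$, the second moment is bounded.

**(b)** Split $[n]$ into $q=n/D\ge\sqrt n$ blocks of size $D$, and let $\Pi$ be the matrix that averages within blocks. Put $\theta=\ell/(6cD)\le1/6$. Let $v_i$ be the centered indicator vector of block $i$, scaled to unit length. Define
$$P_0=(1-\theta)\Pi+\theta\,\mathbf 1\mathbf 1^T/n,\qquad P_i=P_0+\theta v_iv_i^T\quad(i\in[q]).$$
The matrix $\mathbf 1\mathbf 1^T/n+v_iv_i^T$ averages separately over block $i$ and over its complement. So these are hosts of degree $D$, with $\lambda_2=\theta$ for $P_0$ and $\lambda_2=0$ for $P_i$.

Let $z$ be the entrywise product of $v_i$ and $v_j$. Then
$$\chi_{ij}=\frac{\theta^2}{n}\sum_{a,b}\frac{z_az_b}{(P_0)_{ab}}.$$
The matrix with entries $1/(P_0)_{ab}$ equals $(n/\theta)\mathbf 1\mathbf 1^T$ minus a nonnegative multiple of $\Pi$. For $i\neq j$, this gives $\chi_{ij}\le\theta(v_i^Tv_j)^2=\theta/(q-1)^2$.

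For $i=j$, the vector $z$ is a probability vector with mass $1-1/q$ on block $i$. Pairs from different blocks contribute at most $2\theta/q$ to $\chi_{ii}$. Pairs within a block contribute at most $2\theta^2D/n\le\theta/q$. Hence $\chi_{ii}\le3\theta/q$.

Since $N\theta/q\le\ell/12$, the second moment is at most
$$\frac{e^{\ell/4}}{q}+\exp\Big(\frac{q\ell}{12(q-1)^2}\Big)=1+o(1).\qquad∎$$
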